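# Maximizing Product Adoption with Bounded Backlash

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A viral campaign that wins adopters also reaches people who speak against the product. The LT-C model of Bhagat, Goyal and Lakshmanan describes both kinds of users, but its objective counts only the first. We call the expected number of the second kind the *backlash*. Once backlash is charged for or capped, seed selection involves a difference of submodular functions or a submodular constraint, and the greedy guarantee is lost.

We show that constant-factor guarantees nevertheless hold on every LT-C network, with arbitrary user-specific parameters. Write $\sigma$ for expected adoption and $\nu$ for backlash. Up to a small additive sampling error, a randomized polynomial-time algorithm finds a set $S$ of at most $k$ seeds with
$$\sigma(S)-\nu(S)\ \ge\ (1-1/e-\epsilon)\,\sigma(T)-O(\log(1/\epsilon))\,\nu(T)$$
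for every set $T$ of at most $k$ seeds. Up to the same kind of error, we obtain a $1/13$-approximation under a cap on backlash, and a $0.23$-approximation under any number of caps if the seed set may be randomized.

An extra charge on the benchmark's backlash is unavoidable: approximating $\sigma-\nu$ itself within any constant is NP-hard. Against the benchmark $\sigma-\beta\nu$, a constant factor is achievable for every $\beta>e$ and, under the Small-Set Expansion Hypothesis, is hard for every $\beta<2$. Under the same hypothesis, no constant $\beta$ suffices in the Independent Cascade model.

**Keywords:** Product adoption, Negative opinions, Overexposure, Viral marketing.

## 1. INTRODUCTION

A viral marketer chooses where a campaign starts, but not where it goes. In the influence maximization problem of Kempe et al. [13] this causes no difficulty, since every user reached counts as a gain. Under both the Linear Threshold (LT) and the Independent Cascade (IC) model, the objective is monotone and submodular, and greedy selection of $k$ seeds achieves a $1-1/e-\epsilon$ fraction of the optimum.

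Bhagat, Goyal and Lakshmanan [3] observed that reaching a user is different from winning a customer. In their LT-C model, an influenced user may adopt and rate the product, promote it without adopting, or inhibit it. Inhibition is common: 1.6M of the 4.14M ratings in their Flixster data say "not interested". Their objective, however, is the number of adopters, so an inhibitor costs nothing beyond the influence she fails to pass on. The following examples show why one may want to count inhibitors, and why doing so is hard.

**Example 1.** A studio can offer a preview of a horror film to Asha or to Ben. Asha reaches many fans, and also a parents' group whose members will mark the film down without seeing it. Ben reaches slightly fewer fans and no parents. Adoption maximization selects Asha, whatever the size of the parents' group. □

**Example 2.** Each of ten bloggers, if seeded, is certain to reach the parents' group. Seeding all ten upsets the group only once. A marketer who adds up the harm done by individual seeds overestimates it tenfold, and may reject the best campaign. □

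Example 2 shows that backlash has economies of scale, which is what makes submodular costs intractable in general [12]. Nor can backlash be treated as roughly proportional to adoption, since the adoption and promotion probabilities measured in [3] are mostly close to 0 or 1.

The LT model offers a way out. A user's incoming weights sum to at most one. So the ten bloggers can all be certain to reach the same parent only if they pass the message through one another, and then most of them are redundant as seeds. We prove a quantitative form of this observation for all networks, including those with cycles, and make the following contributions.

- We show that every seed set can be replaced by a fractional subset of itself with two properties. Its random rounding retains a $1-1/e-\epsilon$ fraction of each user's activation probability. Adding up its seeds' separate effects gives at most $O(\log(1/\epsilon))$ times that probability. The logarithm is optimal for this statement up to a $\log\log(1/\epsilon)$ factor (Section 3.3).
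- We give a bicriteria algorithm for adoption minus backlash that keeps the classical factor $1-1/e-\epsilon$ on adoption. We also give constant-factor algorithms for adoption under one cap and, with randomized seed sets, under many caps. All are up to an additive sampling error (Section 3.4).
- We show that the bicriteria form is necessary (Section 3.2). Under the Small-Set Expansion Hypothesis, the threshold for the inflation of backlash lies between $2$ and $e$ in LT-C, and no constant inflation suffices in IC (Section 4).

Section 2 discusses earlier work, and Section 5 lists what remains open.

## 2. BACKGROUND AND RELATED WORK

**Background.** In the LT model, edge $(u,v)$ has weight $w_{u,v}\ge0$, with $\sum_u w_{u,v}\le 1$. User $v$ draws a uniform threshold from $[0,1]$ and activates when the weight of her active in-neighbors reaches it. We use the live-edge theorem of [13]: if each $v$ independently keeps at most one incoming edge, keeping $(u,v)$ with probability $w_{u,v}$, then the set reachable from the seeds is distributed as the final active set.

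**Related Work.** Chen et al. [5] add negative opinions to the IC model with one quality parameter shared by all users. LT-C [3] allows user-specific behavior. Both maximize only the positive outcome.

The closest problem to ours is that of Abebe et al. [1], who subtract the users who reject a product from those who accept it, under deterministic propagation. They solve the case without a seed budget by a minimum cut. With a budget, they show that even deciding whether the optimum is positive is NP-hard, and they propose probabilistic propagation as future work. Irfan et al. [11] give approximation algorithms for special cases of the budgeted problem. Padmanabhan et al. [15] study a cap on the number of non-target users reached, and Chen et al. [6] study a smoothed ratio of two spreads. We know of no earlier constant-factor guarantee, bicriteria or otherwise, for a backlash penalty or cap on general LT networks.

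For a general submodular cost given by a value oracle, the best bicriteria factor is about $\sqrt n$ [12]. For an *additive* cost $c$ and a monotone submodular $f$, Sviridenko et al. [17] and Harshaw et al. [10] achieve essentially $(1-1/e)f(T)-c(T)$. Our main guarantee has their form, although our cost is not additive.

Several of our tools have precedents. The vector in Lemma 3 adapts the equilibrium measure of Markov chain potential theory; see Benjamini et al. [2] for related hitting estimates. That theory does not apply directly, because the walks arising in LT remember their past. The last step of Lemma 3 resembles the gluing inequalities proposed for percolation by Kozma and Nitzan [14]. The algorithms use the concave Poisson relaxation of Dughmi et al. [7] and reverse sampling as in Borgs et al. [4].

## 3. PROPOSED FRAMEWORK

### 3.1 LT-C Model with Backlash

Let $V$ be the set of $n$ users, and rescale their ratings of the product to $r_u\in[0,1]$. In LT-C, each active user $u$, seed or not, independently takes one of three colors.

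- She adopts with probability $\lambda_u$, and her outgoing weights are multiplied by $r_u$.
- She promotes with probability $(1-\lambda_u)\mu_u$, and her outgoing weights are unchanged.
- Otherwise she inhibits, and her outgoing weights become zero.

Her mean multiplier is $\rho_u=\lambda_ur_u+(1-\lambda_u)\mu_u$.

The *walk from $v$* starts at $X_0=v$. At $X_i$ it picks user $u$ with probability $w_{u,X_i}\rho_u$, and stops with the remaining probability. If $u$ is new, then $X_{i+1}=u$. If $u=X_I$ for some $I\le i$, the walk *collides* and stops. We put $I=\infty$ if there is no collision. Let $\Gamma$ be the set of visited users, and let
$$h_S(v)=\Pr\nolimits_v[\Gamma\cap S\neq\emptyset].$$

This is the probability that the seed set $S$ activates $v$. To see it, draw all colors in advance. By the live-edge theorem, the conditional activation probability is a sum, over simple paths leading backward from $v$ to a first seed, of the product of the rescaled weights. Each product contains the multiplier of every user on the path except $v$ exactly once. Averaging gives $h_S(v)$, and also shows that $v$'s activation is independent of her color.

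Expected adoption and backlash are therefore
$$\sigma(S)=\sum_v g_v\,h_S(v),\qquad \nu(S)=\sum_v b_v\,h_S(v),$$
with $g_v=\lambda_v$ and $b_v=(1-\lambda_v)(1-\mu_v)$. Our hardness results use these weights. Our algorithms allow arbitrary $g,b\in[0,1]^V$. For instance, $b$ may count disappointed adopters, or the members of a protected group. Taking $b\equiv1$ describes a marketer who earns from adoption but pays for influence.

### 3.2 Maximizing Adoption Against Backlash

**Problem 1 (Net Adoption).** *Find a set $S$ of at most $k$ seeds maximizing $\sigma(S)-\nu(S)$.*

**Problem 2 (Capped Adoption).** *Given backlash functions $\nu_1,\dots,\nu_m$ and caps $B_1,\dots,B_m\ge0$, maximize $\sigma(S)$ subject to $|S|\le k$ and $\nu_j(S)\le B_j$ for all $j$.*

Since spreads are estimated by sampling, all guarantees allow an additive error $\delta>0$. An algorithm is *efficient* if it runs in time polynomial in the input size and $1/\delta$, and succeeds with probability at least $2/3$. For $\alpha\in(0,1]$ and $\beta\ge1$, an *$(\alpha,\beta)$-algorithm* for Problem 1 is an efficient algorithm that returns at most $k$ seeds $S$ with
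$$\sigma(S)-\nu(S)\ \ge\ \alpha\,\big(\sigma(T)-\beta\nu(T)\big)-\delta\qquad\text{for all }|T|\le k.$$

Ordinary approximation is the case $\beta=1$. We first rule it out, using a construction that Section 4 will reuse.

A *gate system* consists of $N$ gates, a substochastic transition matrix $Q$ on them with acyclic support, an exit probability $\xi\in(0,1)$, and a weight $b_a\in[0,1]$ for each gate $a$. A token at a gate exits there with probability $\xi$, and otherwise moves according to $Q$. Starting from $a$, it exits at $a'$ with probability
$$q(a,a')=\xi\sum_{s\ge0}(1-\xi)^sQ^s(a,a').$$
For a set $S$ of gates, write $q(a,S)=\sum_{a'\in S}q(a,a')$ and define
$$\sigma^*(S)=\sum_a q(a,S),\qquad \nu^*(S)=\sum_{a\in S}b_a+\sum_{a\notin S}b_a\,q(a,S),\qquad F=\sigma^*-\nu^*.$$
Expanding the definitions gives
$$F(S)=\sum_{a\in S}F(\{a\})+\sum_{a,a'\in S,\ a\ne a'}b_a\,q(a,a').\tag{1}$$

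**Lemma 1.** *Given a gate system and $\zeta\in(0,1)$, one can build an LT-C instance of size polynomial in $N$ and $1/\zeta$, with one designated user (a* leaf*) per gate, such that:*

*(i) on sets of leaves, $\sigma$ and $\nu$ are within $\zeta$ of $\sigma^*$ and $\nu^*$;*

*(ii) if $|S|\le N$ and $S'$ is the set of leaves in $S$, then $\sigma(S)-\nu(S)\le F(S')+2\zeta$.*

PROOF. Let $W=\lceil 3N^2/\zeta\rceil$. Replace each gate $a$ by a leaf, a critic, and a block of $W^2$ layers with $W$ users each. All ratings are 1. First-layer users have $\lambda=1/W$, and all others have $\lambda=0$. The critic has $\mu=1-b_a$, and all others have $\mu=1$. Thus $\rho=1$ except at critics, who will have no outgoing edges. We may therefore specify the weights by describing the walk.

To *enter* a block is to move to a uniformly random user of its first layer. Inside a block, the walk moves to a uniformly random user of the next layer. From the last layer of block $a$, it moves to leaf $a$ with probability $\xi$, and enters block $a'$ with probability $(1-\xi)Q(a,a')$. From leaf $a$ it enters block $a$. From critic $a$ it moves to leaf $a$.

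Adoption is counted by one unit of walks entering each block. Such a walk follows the token until it steps to a leaf, and then re-enters the block it has just crossed. It survives this second crossing with probability $(1-1/W)^{W^2}\le e^{-W}$. Backlash is counted by $b_a$ units of walks from each critic $a$. Such a walk visits leaf $a$ and then behaves in the same way, except that it collides at once if it returns to leaf $a$. This proves (i), with error at most $Ne^{-W}$.

A given block user is visited in a first or second crossing with probability at most $2/W$, and walks that count adoption never visit critics. Hence
$$\sigma(S)\le\sigma^*(S')+N(e^{-W}+2N/W)\le\sigma^*(S')+\zeta.$$
Also $\nu(S)\ge\nu(S')\ge\nu^*(S')-\zeta$, and (ii) follows. □

**Theorem 1.** *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, there is no $(\alpha,1)$-algorithm for any constant $\alpha>0$.*

PROOF. As in [1], we hide a dense subgraph in shared backlash. It is NP-hard to decide whether a bipartite graph, with sides of size $\ell$, contains $K_{\kappa,\kappa}$ [9]. We may assume $2\le\kappa\le \ell$.

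Take the vertices as gates, with $\xi=1/2$ and $Q(a,a')=1/\ell$ for each edge from left to right. Then $q(a,a')=\gamma:=1/(4\ell)$ on edges. Put
$$\theta=\frac\kappa2-\frac1{2\kappa},\qquad b=\frac1{2(1-\gamma\theta)}\in\Big[\frac12,\frac47\Big].$$
Give each left gate weight $b$, and each right gate $a'$ weight $b+(1-b)\gamma\deg(a')\le1$. Every singleton then has $F=1/2-b=-b\gamma\theta$. By (1),
$$F(S)=b\gamma\,\big(|E(S)|-\theta|S|\big),$$
where $E(S)$ is the set of edges inside $S$.

Let $k=2\kappa$. A copy of $K_{\kappa,\kappa}$ has $F=b\gamma\ge1/(8\ell)$. Any other set of size $2\kappa$ has at most $\kappa^2-1=\theta|S|$ edges, and a smaller set has at most $|S|^2/4\le\theta|S|$. So every other feasible set has $F\le0$.

Apply Lemma 1 and run the algorithm with $\zeta=\delta=\alpha/(50\ell)$. When it succeeds, the leaves of its output have $F>0$ exactly when the graph contains $K_{\kappa,\kappa}$. □

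### 3.3 Fractional Seeds

For $z\in\mathbb R_{\ge0}^V$, write $z(A)=\sum_{u\in A}z_u$ and define
$$\phi_z(v)=\mathbb E_v\big[1-e^{-z(\Gamma)}\big],\qquad (Kz)(v)=\mathbb E_v[z(\Gamma)]=\sum_u z_u\,h_{\{u\}}(v).$$
If each $u$ is seeded independently with probability $1-e^{-z_u}$, then $v$ is activated with probability $\phi_z(v)$. This is concave in $z$, and we use it to measure adoption. The larger quantity $(Kz)(v)$ ignores all overlap between seeds. It is linear in $z$, and we use it to measure backlash. Our main structural result shows that little is lost by doing so.

**Theorem 2.** *Let $\epsilon\in(0,1)$ and $C_\epsilon=338\,(\lceil\log_2(1/\epsilon)\rceil+1)$. For every LT-C network and every $T\subseteq V$, there is $z\in[0,1]^V$, supported on $T$, such that for all users $v$,*
$$\phi_z(v)\ge(1-1/e-\epsilon)\,h_T(v)\qquad\text{and}\qquad (Kz)(v)\le C_\epsilon\,h_T(v).$$

There are two difficulties. First, a walk that arrives at a seed may be about to collide with its own past, so it need not resemble a walk that starts there. Lemmas 2 and 3 control this effect. Second, we cannot simply scale up a good fractional solution, because we need $z\le1$ to respect the seed budget. We handle this by peeling $T$ in logarithmically many rounds.

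Let $\mathcal F_i$ denote the history $(X_0,\dots,X_i)$, and let $\Gamma_i=\{X_i,X_{i+1},\dots\}$. Given $z$, put $Y=\phi_z(X_I)$ if the walk collides, and $Y=0$ otherwise.

**Lemma 2.** *Whenever $X_i$ exists,*
$$\mathbb E[z(\Gamma_i)\mid\mathcal F_i]\le(Kz)(X_i),\qquad \mathbb E[1-e^{-z(\Gamma_i)}\mid\mathcal F_i]\le\phi_z(X_i),\tag{2}$$
$$\phi_z(X_i)\le\mathbb E\big[\,1-e^{-z(\Gamma_i)}+e^{-z(\Gamma_i)}\,Y\,\mathbf 1\{I<i\}\ \big|\ \mathcal F_i\big].\tag{3}$$

PROOF. Start a fresh walk at $X_i$, and let it make the same choices as the given walk until the latter stops. The fresh walk visits all of $\Gamma_i$, which gives (2).

The fresh walk stops at the same moment unless $I<i$. In that case it moves to $X_I$, which is new to it, and visits a further set $\Gamma'$ disjoint from $\Gamma_i$. By (2), applied to the fresh walk at this step, the conditional mean of $1-e^{-z(\Gamma')}$ is at most $Y$. Now (3) follows from
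$$1-e^{-z(\Gamma_i\cup\Gamma')}=1-e^{-z(\Gamma_i)}+e^{-z(\Gamma_i)}\big(1-e^{-z(\Gamma')}\big).\qquad\square$$

For $t>0$, let $p(t)\in(0,1)$ be the solution of $p\,e^{1-p}=t/(1+t)$. The left side is increasing on $[0,1]$, and
$$p(t)\ge\frac t{e(1+t)},\qquad p(1)>0.231,\qquad 1-p(t)\le\sqrt{2/t}.\tag{4}$$
The last bound follows from $(1-p)^2/2\le-\ln p-(1-p)=\ln(1+1/t)\le1/t$.

**Lemma 3.** *For every $U\subseteq V$ there is $x\in[0,1]^V$, supported on $U$, such that for all $v$ and all $t>0$,*
$$(Kx)(v)\le h_U(v)\qquad\text{and}\qquad \phi_{tx}(v)\ge p(t)\,h_U(v).$$

PROOF. *Step 1: choice of $x$.* By Brouwer's theorem, the map on $[0,1]^U$ given by
$$x_a\mapsto\max\Big\{0,\ 1-\sum_{u\in U\setminus\{a\}}x_u\,h_{\{u\}}(a)\Big\}$$
has a fixed point $x$. Since $h_{\{a\}}(a)=1$, we have $(Kx)(a)\ge1$ for all $a\in U$, with equality when $x_a>0$. Applying (2) at the walk's first visit to the support of $x$ gives $(Kx)(v)\le h_U(v)$.

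*Step 2: walks that start in $U$.* Put $z=tx$ and $d=t/(1+t)$. We show that $\phi_z(a)\ge d$ for all $a\in U$. With $L=z(\Gamma)$,
$$L=1-e^{-L}+\int_0^Le^{-s}(L-s)\,ds .$$
Cut $[0,L]$ into consecutive intervals of lengths $z_{X_0},z_{X_1},\dots$, and let $\omega_i$ be the integral of $e^{-s}$ over the interval belonging to $X_i$. On that interval, $L-s\le z(\Gamma_i)$. Hence
$$L\le 1-e^{-L}+\sum_i\omega_i\,z(\Gamma_i).$$
The weight $\omega_i$ is determined by $\mathcal F_i$, and it vanishes unless $x_{X_i}>0$. In that case (2) gives $\mathbb E[z(\Gamma_i)\mid\mathcal F_i]\le t$. Since $\sum_i\omega_i=1-e^{-L}$, taking expectations yields $t\le\mathbb E_a[L]\le(1+t)\phi_z(a)$.

*Step 3: walks that start anywhere.* Fix $v$ with $h_U(v)>0$. Let $H$ be the event that the walk hits $U$, and let
$$Z=e^{-z(\Gamma)},\qquad \pi=\mathbb E_v[1-Z\mid H]=\phi_z(v)/h_U(v).$$
We must show that $\pi e^{1-\pi}\ge d$. This is clear if $\pi\ge d$, so assume $\pi<d$.

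For $y\in(0,d]$, let $\tau$ be the first index with $\phi_z(X_\tau)\ge y$. By Step 2, no user visited before time $\tau$ lies in $U$. So $H\subseteq\{\tau<\infty\}$, and $z(\Gamma_\tau)=z(\Gamma)$ when $\tau<\infty$. Moreover, $I<\tau$ implies $Y<y$. Applying (3) at time $\tau$ gives
$$\mathbb E_v\Big[\big(1-Z+ZY\mathbf 1\{Y<y\}-y\big)\,\mathbf 1\{\tau<\infty\}\Big]\ge0 .$$
Outside $H$ we have $Z=1$, so the expression in parentheses is negative there. We may therefore restrict the expectation to $H$, and obtain
$$y-\pi\le\mathbb E_v\big[ZY\mathbf 1\{Y<y\}\ \big|\ H\big]\qquad(0<y\le d).\tag{5}$$

Integrate (5) against the measure with density $y^{-2}$ on $(\pi,d)$ and an atom of mass $1/d$ at $d$. For every $s>0$, this measure gives $\{y>s\}$ mass at most $1/s$. So the right side integrates to at most $\mathbb E_v[Z\mid H]=1-\pi$. The left side integrates to
$$\int_\pi^d\frac{y-\pi}{y^2}\,dy+\frac{d-\pi}d=\ln\frac d\pi ,$$
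which is infinite if $\pi=0$. Hence $\pi>0$ and $\ln(d/\pi)\le1-\pi$, as required. □

PROOF OF THEOREM 2. Let $J=\lceil\log_2(1/\epsilon)\rceil$ and $t=338$, so that $1-p(t)\le1/13$. Put $U_0=T$. For $i=0,\dots,J$, let $x^i$ be the vector of Lemma 3 for $U_i$, and set
$$A_i=\{u\in U_i: t\,x^i_u\ge1\},\qquad U_{i+1}=U_i\setminus A_i .$$
Define
$$z_u=\min\Big\{1,\ t\sum_{i=0}^Jx^i_u\Big\}.$$
Then $Kz\le t\sum_{i=0}^J h_{U_i}\le C_\epsilon h_T$. The sets $A_i$ are disjoint, and $z=1$ on each of them.

Fix $v$, and write $h_i=h_{U_i}(v)$. Suppose first that $h_J\le2^{-J}h_0$. A walk that hits $T$ but misses $U_J$ hits some $A_i$, so it has $z(\Gamma)\ge1$. Hence
$$\phi_z(v)\ge(1-1/e)(h_0-h_J)\ge(1-1/e-\epsilon)h_0.$$

Otherwise there is $i<J$ with $h_i\le2h_{i+1}$. For $j\in\{i,i+1\}$, let
$$Z_j=e^{-t\,x^j(\Gamma)}\,\mathbf 1\{\Gamma\text{ hits }U_j\}.$$
By Lemma 3, $\mathbb E_v[Z_j]\le h_j/13$. We claim that every walk hitting $T$ satisfies
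$$e^{-z(\Gamma)}\le e^{-1}-(e^{-1}-e^{-2})\,\mathbf 1\{\Gamma\text{ hits }U_{i+1}\}+Z_i+Z_{i+1}.\tag{6}$$
There are three cases.

- The walk misses $U_{i+1}$. Then it hits $A_0\cup\dots\cup A_i$, so $z(\Gamma)\ge1$.
- The walk hits both $A_i$ and $A_{i+1}$. Then $z(\Gamma)\ge2$.
- The walk hits $U_{i+1}$ but misses $A_j$ for some $j\in\{i,i+1\}$. Outside $A_j$ we have $tx^j<1$, and hence $z\ge tx^j$. So $e^{-z(\Gamma)}\le Z_j$.

Taking expectations in (6) over the walks that hit $T$ gives
$$\phi_z(v)\ge(1-1/e)h_0+(e^{-1}-e^{-2})h_{i+1}-\frac{h_i+h_{i+1}}{13}.$$
Since $h_i+h_{i+1}\le3h_{i+1}$ and $3/13<e^{-1}-e^{-2}$, this is at least $(1-1/e)h_0$. □

The dependence on $\epsilon$ in Theorem 2 is nearly optimal.

**Example 3.** For $D\ge2$, take users $v_1,\dots,v_D$ and $T=\{a_1,\dots,a_D\}$. From $v_i$, the walk moves to $a_i$ with probability $1-1/D$, and to $v_{i+1}$ with probability $1/D$ if $i<D$. From $a_i$ it moves to $v_{i-1}$, and at $a_1$ it stops.

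The walk from $v_1$ visits at most one user of $T$, and visits each with probability at least $D^{-D}$. For $\epsilon=D^{-D}/5$, the first inequality of Theorem 2 therefore forces $z\ge1/2$ on $T$, because $e^{-1/2}-e^{-1}>1/5$. The walk from $a_D$ visits all of $T$ with probability at least $1/e$. So $(Kz)(a_D)\ge D/(2e)=\Omega\big(\log(1/\epsilon)/\log\log(1/\epsilon)\big)$. □

### 3.4 Choosing the Seed Set

The algorithms never construct the vectors of Section 3.3. They charge each candidate the *price* $c_u=\nu(\{u\})$, which is the backlash she would cause alone, and optimize over
$$\mathcal P=\{z\in[0,1]^V: z(V)\le k\}.$$
Let
$$\Phi(z)=\sum_vg_v\phi_z(v),\qquad c(z)=\sum_uc_uz_u=\sum_vb_v(Kz)(v).$$
Then $\Phi$ is concave and $c$ is linear. For a set $S$, the union bound gives $\nu(S)\le c(S):=\sum_{u\in S}c_u$.

By Theorem 2 and Lemma 3, every $T$ with $|T|\le k$ has a point $z\in\mathcal P$, supported on $T$, with
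$$\Phi(z)\ge\alpha\,\sigma(T),\qquad c(z)\le C\,\nu(T),\tag{7}$$
for each of the following choices of $(\alpha,C)$:
$$(1-1/e-\epsilon,\ C_\epsilon)\quad\text{for }\epsilon\in(0,1),\qquad\qquad (p(t),\ t)\quad\text{for }t\in(0,1].$$
The point does not depend on $g$ or $b$, so it serves all backlash functions at once.

**Sampling.** Draw $O(n/\zeta^2)$ walks from each user, and let hats denote the resulting empirical quantities. By Hoeffding's inequality and a union bound, with high probability $|\hat h_S(v)-h_S(v)|\le\zeta$ for all $S$ and $v$. Since $\phi_z$ is an average of functions $h_S$, the estimates $\hat\sigma,\hat\Phi,\hat c$ are then within $\Delta=n^2\zeta$ of their true values, on all sets and all of $[0,1]^V$. We take $\Delta$ to be a small constant multiple of $\delta$. The explicit concave programs below can be solved to additive error $\Delta$ in polynomial time.

**Rounding.** Given $z\in\mathcal P$, make $k$ independent draws. Each draw picks $u$ with probability $z_u/k$, and nobody with the remaining probability. The resulting set $S$ misses a fixed walk with probability $(1-z(\Gamma)/k)^k\le e^{-z(\Gamma)}$. Hence
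$$\mathbb E[\sigma(S)]\ge\Phi(z),\qquad \mathbb E[\nu(S)]\le c(z).\tag{8}$$
The same argument applies to the sampled walks. If a price is paid at every draw, including repeats, conditional expectations are explicit. Fixing the draws one at a time therefore finds, for any $s\ge0$, a set $S$ of at most $k$ seeds with
$$\hat\sigma(S)-s\,\hat c(S)\ge\hat\Phi(z)-s\,\hat c(z).\tag{9}$$

**Theorem 3.** *An efficient algorithm returns at most $k$ seeds $S$ such that, for all $|T|\le k$ and all $\epsilon\in(0,1)$,*
$$\sigma(S)-\nu(S)\ge(1-1/e-\epsilon)\,\sigma(T)-C_\epsilon\,\nu(T)-\delta .$$
*The same algorithm is a $(t/\beta,\beta)$-algorithm for every $t\in(0,1]$ and $\beta=e(1+t)$. In particular, it achieves a constant factor for every $\beta>e$.*

PROOF. Maximize $\hat\Phi-\hat c$ over $\mathcal P$, and round by (9) with $s=1$. Then
$$\sigma(S)-\nu(S)\ge\sigma(S)-c(S)\ge\max_{z\in\mathcal P}\big(\Phi(z)-c(z)\big)-O(\Delta).$$
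Now apply (7). For the second claim, (4) gives $p(t)\ge t/\beta$. □

When $\nu\equiv0$, Theorem 3 recovers the approximation factor of [3].

We turn to caps. A *lottery* is a distribution over sets of at most $k$ seeds, and its adoption and backlash are the corresponding expectations.

**Theorem 4.** *In Problem 2, with any number of caps, let $\mathrm{OPT}$ be the largest adoption of a lottery that meets all the caps. One can efficiently find:*

*(a) a lottery with adoption at least $0.23\,\mathrm{OPT}-\delta$ and $j$-th backlash at most $B_j+\delta$ for every $j$;*

*(b) a lottery with adoption at least $(1-1/e-\epsilon)\,\mathrm{OPT}-\delta$ and $j$-th backlash at most $C_\epsilon B_j+\delta$ for every $j$.*

PROOF. Take $(\alpha,C)=(p(1),1)$ for (a), and $(1-1/e-\epsilon,C_\epsilon)$ for (b). Let $c_j$ be the price function of $\nu_j$. Maximize $\hat\Phi$ over $\mathcal P$ subject to $\hat c_j(z)\le CB_j+\Delta$ for all $j$.

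Average the points given by (7) over an optimal lottery. The average is feasible by linearity, and has $\Phi\ge\alpha\,\mathrm{OPT}$ by concavity. By (8), the random rounding of the computed solution is the required lottery. □

With a single cap, no lottery is needed.

**Theorem 5.** *In Problem 2 with one cap $B$, one can efficiently find at most $k$ seeds $S$ with $\nu(S)\le B+\delta$ and $\sigma(S)\ge\sigma(T)/13-\delta$ for every feasible $T$.*

PROOF. Let $B'=B+\Delta$, and discard all candidates with $\hat c_u>B'$. No member of a feasible $T$ is discarded, since $c_u\le\nu(T)$ for $u\in T$. Maximize $\hat\Phi$ over the remaining part of $\mathcal P$ subject to $\hat c(z)\le B'$. By (7), the value found is $\Lambda\ge p(1)\sigma(T)-O(\Delta)$.

Rounding by (9) with $s=2\Lambda/(3B')$ gives a set $S_0$ of at most $k$ seeds with
$$\hat\sigma(S_0)\ge\frac\Lambda3\Big(1+\frac{2\hat c(S_0)}{B'}\Big).$$
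Split $S_0$ into singletons, and keep merging any two parts whose total estimated price is at most $B'$. At the end, at most one part has price at most $B'/2$, so there are at most $1+2\hat c(S_0)/B'$ parts. Since $\hat\sigma$ is subadditive, the best part $S$ has $\hat\sigma(S)\ge\Lambda/3$. Finally, $\nu(S)\le c(S)\le B+2\Delta$, and $p(1)/3>1/13$. □

## 4. EVALUATING THE GUARANTEES

We now ask how far these guarantees could be improved, and whether they depend on the choice of LT.

Let $M$ be the random-walk matrix of a regular graph. The *Small-Set Expansion Hypothesis* (SSEH) [16] states that for every $\eta>0$ there is $\delta_0>0$ for which the following cases are NP-hard to distinguish. Here $\kappa$ is $\delta_0$ times the number of vertices.

- **Yes:** some set $A$ of size $\kappa$ has $\langle \mathbf 1_A,M\mathbf 1_A\rangle\ge(1-\eta)\kappa$.
- **No:** every set $A$ of size $\kappa$ has $\langle \mathbf 1_A,M\mathbf 1_A\rangle\le\eta\kappa$.

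We may assume $\kappa\ge2$. In the No case, for every $s\ge1$,
$$|A|\le s\kappa\quad\Longrightarrow\quad\langle \mathbf 1_A,M\mathbf 1_A\rangle\le2s^2\eta\kappa .\tag{10}$$
Indeed, a set smaller than $\kappa$ can be enlarged to size $\kappa$. For a larger set, a random $\kappa$-subset retains each pair with probability at least $1/(2s^2)$.

### 4.1 Limits under LT-C

**Theorem 6.** *Assume SSEH and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Then there is no $(\alpha,\beta)$-algorithm for constants $\alpha>0$ and $\beta<2$. Moreover, the factor $1/13$ in Theorem 5 cannot be replaced by a constant above $1/2$.*

PROOF. Choose $\xi\in(0,1)$ so that $b=1/(2-\xi)$ satisfies $\beta b<1$. Then choose an integer $L$ with $L(1-\beta b)\ge1/\xi+2$. Form a gate system with a gate $(a,i)$ for each vertex $a$ and each $i=1,\dots,L$. Give every gate weight $b$, and let $Q((a,i),(a',i+1))=M(a,a')$. Set $k=L\kappa$. For $j\le i$,
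$$q((a,j),(a',i))=\xi(1-\xi)^{i-j}M^{i-j}(a,a').$$

Since $M$ is doubly stochastic, a single gate in layer $i$ has $\sigma^*=f_i:=1-(1-\xi)^i$ and $\nu^*=b(1+f_i-\xi)$. As $f_i\le1$, every singleton has $F\le0$.

*Yes case.* Let $T=A\times\{1,\dots,L\}$. A walk from outside $A$ into $A$ must cross the boundary at some step, so stationarity gives $\langle\mathbf 1_{A^c},M^s\mathbf 1_A\rangle\le s\eta\kappa$. Therefore
$$\sigma^*(T)\ge\sigma_0:=(L-1/\xi)\kappa,\qquad \nu^*(T)\le\nu_0:=(bL+L^3\eta)\kappa .$$
For small $\eta$, we have $\sigma_0-\beta\nu_0\ge\kappa$.

*No case.* Let $|S|\le k$, and let $A$ be the set of vertices appearing in $S$. By (1) and $\|M\|\le1$,
$$F(S)\le\sum_{j<i}\langle\mathbf 1_A,M^{i-j}\mathbf 1_A\rangle\le L^2\,\|\mathbf 1_A\|\,\|M\mathbf 1_A\| .$$
Let $\omega=\eta^{1/3}$, and let $A'$ be the set on which $M\mathbf 1_A>\omega$. Then $|A\cup A'|\le2L\kappa/\omega$, and (10) gives
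$$\|M\mathbf 1_A\|^2\le\omega|A|+\langle\mathbf 1_{A'},M\mathbf 1_A\rangle\le\omega L\kappa+8L^2\eta\kappa/\omega^2\le9L^2\eta^{1/3}\kappa .$$
Hence $F(S)\le3L^4\eta^{1/6}\kappa$, which is below $\alpha\kappa/2$ for small $\eta$.

Apply Lemma 1 with small constants $\zeta$ and $\delta$. In the Yes case, the leaves returned by an $(\alpha,\beta)$-algorithm have $F\ge\alpha\kappa-O(\zeta+\delta)>\alpha\kappa/2$. Since $F$ can be computed exactly, this distinguishes the two cases.

Finally, suppose that the capped problem had an algorithm with factor $\alpha>1/2$. Take $\beta=1/\alpha$ and the cap $\nu_0+\zeta$. In the Yes case, the leaves of its output have $F\ge\alpha\sigma_0-\nu_0-O(\zeta+\delta)\ge\alpha\kappa-O(\zeta+\delta)$, and we conclude in the same way. □

### 4.2 Comparison with Independent Cascade

Suppose now that users take colors as before, but influence spreads by IC. Separate seeds can then each reach the same critic with certainty. The following reduction uses the familiar link between small-set expansion and dense subgraphs [16].

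**Theorem 7.** *Assume SSEH and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Under IC there is no $(\alpha,\beta)$-algorithm for any constants $\alpha>0$ and $\beta\ge1$. Nor is there an efficient constant-factor algorithm for choosing a seed set under one cap, even if it may exceed the cap by a constant factor.*

PROOF. Let the graph have degree $D$. For each edge, create a user who adopts with probability $1/D$ and otherwise promotes. For each vertex, create a user who inhibits with probability $1/(4\beta)$ and otherwise promotes. All ratings are 1, and each edge user activates its two endpoints with certainty. Let $k=\lfloor\kappa D/2\rfloor$.

In the Yes case, the edges inside $A$ form a feasible set with $\sigma\ge\sigma_0:=(1-\eta)\kappa/2$ and $\nu\le\nu_0:=\kappa/(4\beta)$. For small $\eta$, we have $\sigma_0-\beta\nu_0\ge\kappa/5$.

In the No case, let $A$ be the set of vertex users activated by a feasible seed set. If $|A|\ge2\beta\kappa$, then $\nu\ge\kappa/2\ge\sigma$. Otherwise (10) gives $\sigma\le\frac12\langle\mathbf 1_A,M\mathbf 1_A\rangle\le4\beta^2\eta\kappa$. For small $\eta$, an $(\alpha,\beta)$-algorithm thus distinguishes the cases.

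For a capped algorithm with factor $\alpha$ that exceeds the cap by a factor of at most $C\ge1$, take $\beta=C/\alpha$ and the cap $\nu_0$. In the Yes case its output has $\sigma-\nu\ge\alpha(\sigma_0-\beta\nu_0)-O(\delta)$, which again suffices. □

## 5. CONCLUSIONS AND FUTURE WORK

The LT-C model was introduced to separate adopters from the other users a campaign reaches. We have shown that these other users can be charged for, or capped, while keeping constant-factor guarantees on every network. It is enough to price each seed by the backlash she would cause alone. Submodularity does not explain this, since under SSEH the same guarantees fail for IC.

Several questions remain. We have not determined the exact threshold for $\beta$, which under SSEH lies between $2$ and $e$. Our constants are not optimized, and we have not tested the algorithms on data. Example 3 limits Theorem 2, but leaves open whether another method can achieve the factor $1-1/e$ on adoption with a constant charge on backlash. That factor is optimal for maximum coverage [8]; we do not prove it optimal for LT-C. Finally, inhibitors in LT-C block influence but do not start cascades of their own. Our results do not cover models, such as that of [5], in which negative opinions spread and compete with positive ones.
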